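\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DG}{\mathrm{DG}}

\title{On the Exact Threshold for the Optimality of Degree Greedy\\ on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree greedy algorithm (DG) builds an independent set by repeatedly selecting a node of minimum current degree. It is asymptotically optimal on the Erd\H{o}s-R\'enyi graph $G(n,\lambda/n)$ for $\lambda<e$, and has been conjectured to be strictly suboptimal for every $\lambda>e$. We prove this conjecture. For each fixed $\lambda>e$, every sequential greedy rule that sees the unexplored graph only through its degrees misses the optimum by a linear number of nodes, with high probability. One linear-time pass of local swaps already improves on DG by a linear amount. For configuration models whose degree distribution converges together with its second moment, we give an explicit necessary and sufficient condition for DG to be asymptotically optimal. Finally, we show that the loss of DG per node on $G(n,\lambda/n)$ has exact order $(\lambda-e)^2$ as $\lambda$ decreases to $e$.
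\end{abstract}

\section{Introduction}

Greedy heuristics are the usual baseline for algorithms that address hard combinatorial problems. On sufficiently sparse random instances they are often asymptotically optimal, and there is then nothing for a more elaborate method to gain. It is therefore useful to know exactly where this regime ends.

We study this question for the \emph{maximum independent set} (MIS) problem. A set of nodes is independent if no edge joins two of them. We write $\sigma(G)$ for the largest size of such a set in a graph $G$, and $\sigma_{\mathcal A}(G)$ for the size of the set returned by an algorithm $\mathcal A$. The algorithm is \emph{asymptotically optimal} on a sequence of random graphs with $n$ nodes if $(\sigma(G)-\sigma_{\mathcal A}(G))/n\to0$ in probability.

The main baseline for MIS is the \emph{dynamic degree greedy} algorithm (DG). It selects a node of minimum degree, removes it together with its neighbors, and repeats. Selecting a leaf, that is, a node of degree one, is never a mistake. Karp and Sipser \cite{KS} showed that leaf removal consumes almost all of $G(n,\lambda/n)$ when $\lambda<e$, so DG is asymptotically optimal there. When $\lambda>e$, leaf removal stops at a core of linear size \cite{KS,AFP,BG}. Jonckheere and S\'aenz \cite{JS} gave sufficient conditions for the optimality of DG on configuration models, which ask that leaf removal reach a subcritical graph.

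Much less has been proved in the opposite direction. Running out of leaves does not by itself imply a loss: for maximum matchings, the Karp-Sipser algorithm makes random choices in the core and remains asymptotically optimal for every $\lambda$ \cite{KS,AFP}. For MIS, statistical physics predicts that replica symmetry breaks at $\lambda=e$ \cite{WH}, and rate equations and simulations indicate that leaf-removal heuristics become suboptimal there \cite{We}. On particular regular ensembles one can compare explicit constants. On cubic graphs, for instance, DG has density $0.4328$ \cite{Wo}, while $0.4361$ is attainable \cite{CGHV}. At large degree, local algorithms reach only half of the optimum \cite{Fr,RV}. These results do not locate the point at which DG starts to lose. In their study of greedy algorithms at finite degree, Umar, Barbier, Jonckheere and S\'aenz \cite{UBJS} record the conjecture that greedy strategies are strictly suboptimal as soon as $\lambda>e$.

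We prove this conjecture for DG and for every other sequential rule that sees the unexplored graph only through its degrees (Corollary~\ref{cor:ER}). This includes the static degree greedy algorithm (SDG) of \cite{UBJS}. The result comes from a criterion that decides whether DG is asymptotically optimal on a configuration model, under the usual second-moment assumption (Theorem~\ref{thm:main}). When the criterion fails, the proof also gives a linear-time improvement of DG. We then show that the gap on $G(n,\lambda/n)$ opens quadratically at $\lambda=e$ (Theorem~\ref{thm:window}).

Section~\ref{sec:alg} defines the algorithms and states the criterion. Section~\ref{sec:disc} applies it to several ensembles and explains the argument. Section~\ref{sec:window} treats mean degrees just above $e$. The proofs of the two theorems are in the appendices.

\section{Degree rules and their asymptotic analysis}\label{sec:alg}

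\subsection{Sequential algorithms}

A sequential algorithm starts with all nodes \emph{unexplored}. At each step it \emph{selects} an unexplored node and \emph{blocks} the unexplored neighbors of that node. When no unexplored node remains, it returns the selected nodes. The \emph{current degree} of an unexplored node is its degree in the subgraph induced by the unexplored nodes.

\paragraph{Degree rules.} A \emph{degree rule} is a sequential algorithm whose choices depend only on the original degrees, on the edges incident to nodes already selected or blocked, and on independent randomness. This information determines all current degrees. The rule may depend on $n$, and its running time is unrestricted. DG selects uniformly among the nodes of minimum current degree, and SDG does the same with original degrees. Both are degree rules.

\paragraph{The swap pass.} Fix an integer $M$ and an independent set $I$. The \emph{swap pass with cap $M$} visits each node $v$ of $I$ once. It looks for two non-adjacent neighbors of $v$, each of degree at most $M$ in $G$, whose only neighbor in the current set is $v$. If they exist, it replaces $v$ by them. For fixed $M$ the pass takes linear time. These moves are the $(1,2)$-swaps used in practical local search \cite{ARW}.

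\subsection{The optimality criterion}

Let $G\sim\mathrm{CM}_n(d_n)$ be the configuration model, in which the half-edges prescribed by the degree sequence $d_n$ are paired uniformly at random. Loops count twice in degrees and are otherwise ignored. We make the following assumption throughout.
\begin{quote}
(A) The empirical distribution of $d_n$ converges to a law $p=(p_k)_{k\ge0}$ of mean $\mu>0$, and its second moment converges to $\sum_kk^2p_k<\infty$.
\end{quote}
Under (A) the maximum degree is $o(\sqrt n)$ and the expected number of loops is bounded. Moreover, $G$ is simple with probability bounded away from zero \cite{Ja}. Statements that hold with high probability (w.h.p.) therefore pass to uniform simple graphs with degrees $d_n$. By conditioning on the degrees, they also pass to $G(n,\lambda/n)$, with $p$ the Poisson law of mean $\lambda$.

For $s,x\in[0,1]$ define
\[
g(s)=\sum_{k\ge0}p_ks^k,\qquad T(x)=\frac{g'(1-x)}{\mu}.
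\]
The map $T$ is continuous and non-increasing with $T(0)=1$, so it has a unique fixed point $x_0\in(0,1]$. Its second iterate is known to govern leaf removal \cite{KS,BLS}. Our criterion is
\begin{equation}\label{eq:C}
T(T(x))\ge x\qquad\text{for all }x\in[0,x_0].
\end{equation}

\begin{theorem}\label{thm:main}
Let $G\sim\mathrm{CM}_n(d_n)$ satisfy (A).
\begin{enumerate}[(i)]
\item If \eqref{eq:C} holds, then $\sigma_{\DG}(G)/n$ and $\sigma(G)/n$ both converge in probability to $g(1-x_0)+\mu x_0^2/2$.
\item If \eqref{eq:C} fails, there are $c>0$ and $M$, depending only on $p$, such that w.h.p.\ the swap pass with cap $M$ enlarges the output of DG by at least $cn$ nodes. In particular, $\sigma(G)-\sigma_{\DG}(G)\ge cn$ w.h.p.
\item Suppose that \eqref{eq:C} fails, and that either $p_jp_{j+1}>0$ for some $j\ge1$ or the support of $p$ contains only one positive degree. Then there is $c>0$, depending only on $p$, such that every degree rule $\mathcal A$ satisfies $\sigma(G)-\sigma_{\mathcal A}(G)\ge cn$ w.h.p.
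\end{enumerate}
\end{theorem}

Thus, under (A), DG is asymptotically optimal if and only if \eqref{eq:C} holds. Appendix~\ref{ap:fluid} derives and integrates the limit equations, and Appendix~\ref{ap:main} proves the theorem.

\section{Discussion of the criterion}\label{sec:disc}

\subsection{Erd\H{o}s-R\'enyi graphs}

For the Poisson law we have $T(x)=e^{-\lambda x}$. Suppose that $x_-<x_0$ solves $T(T(x))=x$, and put $x_+=T(x_-)$ and $z_0=\lambda(x_+-x_-)>0$. Then $x_+/x_-=e^{z_0}$. With $h=z_0/2$, this gives
\begin{equation}\label{eq:param}
\lambda x_-=\frac{z_0}{e^{z_0}-1},\qquad \lambda x_+=\frac{z_0}{1-e^{-z_0}},\qquad
\ln\lambda=h\coth h+\ln\frac{h}{\sinh h}.
\end{equation}
The last expression has derivative $1/h-h/\sinh^2h>0$ and equals $1+h^2/6+O(h^4)$ near zero. So such a solution can exist only if $\lambda>e$, and it is then unique. As $T(T(0))>0$, condition \eqref{eq:C} holds for $\lambda\le e$.

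For $\lambda>e$, the derivative of $T\circ T$ at $x_0$ is $(\lambda x_0)^2>1$. Hence \eqref{eq:C} fails just below $x_0$, and $x_-$ does exist. Theorem~\ref{thm:main} now yields the conjecture.

\begin{corollary}\label{cor:ER}
DG is asymptotically optimal on $G\sim G(n,\lambda/n)$ if and only if $\lambda\le e$. For each $\lambda>e$ there is $c>0$ such that every degree rule $\mathcal A$ satisfies $\sigma(G)-\sigma_{\mathcal A}(G)\ge cn$ w.h.p., and such that a swap pass enlarges the output of DG by at least $cn$ nodes w.h.p.
\end{corollary}

\subsection{Other degree distributions}

For $d$-regular graphs with $d\ge3$ we have $T(T(x))=O(x^{d-1})$ near zero. Every degree rule is therefore strictly suboptimal, for every such $d$.

The absence of leaves is not enough for this conclusion. Take $p_k\propto q^k/k$ for $k\ge2$, where $0<q<1$, and $p_0=p_1=0$. Then
\[
T(x)=\frac{1-x}{1+qx/(1-q)}
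\]
is an involution, so \eqref{eq:C} holds with equality. These graphs are supercritical and can have no leaves at all, in which case the leaf-removal core is the whole graph. DG is nevertheless asymptotically optimal. So the sufficient conditions of \cite{JS} are not necessary, and the size of the core does not decide the question.

\subsection{Why a choice of degree at least two is costly}

When \eqref{eq:C} fails, the limit equations force every degree rule to select linearly many nodes of current degree at least two. Let $v$ be such a node. With probability bounded below, all unexplored nodes at distance two from $v$ have the same degree $j+1$, which drops to $j$ after the step. From then on, DG cannot tell them from the other nodes of degree $j$.

If that degree class has linear size, it spans linearly many edges, so any independent set misses a positive fraction of it. With probability bounded below, none of the nodes at distance two is then ever selected, and $v$ can be traded for two of its neighbors. This argument needs no knowledge of the value of $\sigma(G)$.

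\section{The size of the gap just above the threshold}\label{sec:window}

For $\lambda>e$, let $x_\pm$ be as in \eqref{eq:param} and set
\[
L(\lambda)=\frac{x_-+x_++\lambda x_-x_+}{2},\qquad \delta(\lambda)=\frac{(\lambda-e)^2}{e^3}.
\]
By the Karp-Sipser theorem \cite{KS,AFP}, the size of a maximum matching of $G(n,\lambda/n)$, divided by $n$, converges in probability to $1-L(\lambda)$. An independent set omits an endpoint of each edge of a matching, so
\begin{equation}\label{eq:match}
\sigma(G)/n\le L(\lambda)+o(1)\qquad\text{w.h.p.}
\end{equation}

\paragraph{The algorithm $\DG^+$.} To bound $\sigma(G)$ from below we modify DG as follows. If the unexplored graph has no leaf but has a node of degree three, $\DG^+$ \emph{discards} a uniformly chosen node of degree three, without selecting it. Otherwise it makes a step of DG. Combining exact reductions with deletions in this way is a familiar heuristic; see \cite{CLZ}. Because it discards nodes, $\DG^+$ is not a degree rule.

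\begin{theorem}\label{thm:window}
For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for each fixed $\lambda\in(e,e+\eta)$. With $G\sim G(n,\lambda/n)$, $L=L(\lambda)$ and $\delta=\delta(\lambda)$, w.h.p.
\[
\Bigl|\frac{\sigma_{\DG}(G)}n-L+\frac32\,\delta\Bigr|\le\varepsilon\delta,
\qquad
\frac{\sigma_{\DG^+}(G)}n\ge L-(1+\varepsilon)\delta.
\]
Consequently, w.h.p.,
\[
\Bigl(\frac12-2\varepsilon\Bigr)\frac{(\lambda-e)^2}{e^3}
\le\frac{\sigma(G)-\sigma_{\DG}(G)}n
\le\Bigl(\frac32+2\varepsilon\Bigr)\frac{(\lambda-e)^2}{e^3}.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:window}. The constants have a simple interpretation. Near the threshold the core consists mostly of long paths. Relative to the matching bound, selecting a node of degree two costs half a node, and so does discarding a node of degree three. The first move creates about two leaves and the second about three, so $\DG^+$ needs at most about two thirds as many costly moves. As $\lambda\downarrow e$, it recovers at least a fraction $1/3-o(1)$ of the loss of DG.

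\section{Conclusion}

On Erd\H{o}s-R\'enyi graphs, no degree rule extends the range $\lambda\le e$ in which DG is asymptotically optimal. On configuration models satisfying (A), DG is either asymptotically optimal or improved by a linear amount in one pass of swaps, and \eqref{eq:C} decides which. For benchmarking, this means that DG followed by swaps is a strictly better baseline on these ensembles whenever a better baseline exists.

Two questions remain. We have determined the order of the gap above $e$, but not its leading constant. Also, when the support of $p$ contains several positive degrees and no two of them are consecutive, our negative result covers DG but not all degree rules.

\appendix

\section{Limit equations for degree rules}\label{ap:fluid}

We reveal the graph during the exploration, as in \cite{Wo,BJL,JS}. An arbitrary rule need not have a deterministic limit, so we describe all of its limit points.

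\subsection{Admissible paths}

A node of current degree zero always ends up in the output, and selecting it reveals nothing. We set such nodes aside and add them at the end. From now on, a \emph{step} selects a node of positive current degree or, for $\DG^+$, discards a node.

When a node is selected, we pair its unpaired half-edges one by one with uniformly chosen unpaired half-edges. These are \emph{blocking} pairings: an unexplored node that is hit becomes blocked. We then pair the remaining half-edges of the newly blocked nodes. These are \emph{thinning} pairings: an unexplored node that is hit loses one unit of degree. Discarding a node triggers thinning pairings only. After each step, conditionally on the history, the unexplored graph is a configuration model with the current degrees.

Let $t\in[0,\mu/2]$ be the number of pairings made, divided by $n$. We record the following counts, also divided by $n$:
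\begin{itemize}
\item $n_k(t)$, the unexplored nodes of current degree $k$, where $n_0$ includes all nodes set aside;
\item $Y_k(t)$, the nodes selected at current degree $k\ge1$, and $D(t)$, the discarded nodes;
\item $P(t)$ and $Q(t)$, the blocking and the thinning pairings.
\end{itemize}
We interpolate linearly, and freeze the counts if the pairings run out before time $\mu/2$. At most $o(n)$ pairings occur after that time. All these functions are uniformly bounded and $2$-Lipschitz. The process therefore lives in a compact metrizable space, with the topology of uniform convergence in each coordinate.

For $t<\mu/2$ put
\[
m=\mu-2t,\qquad \pi_k=\frac{kn_k}{m},\qquad \nu=\sum_{k\ge1}(k-1)\pi_k .
\]
Also put $\widetilde Y_k=Y_k+\mathbf 1_{\{k=3\}}D$ and $\widetilde Y_0=0$. Consider a family of non-negative $2$-Lipschitz functions as above, in which $n_k(0)=p_k$ and $Y_k,D,P,Q$ are non-decreasing and start at zero. We call it an \emph{admissible path} if, on $[0,\mu/2)$,
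\begin{gather}
n_k'=-\pi_kP'+(\pi_{k+1}-\pi_k)Q'-\widetilde Y_k'\quad\text{a.e., for all }k\ge0,\label{eq:drift}\\
P+Q=t,\qquad \sum_kkY_k=P,\qquad\sum_k\pi_k=1,\label{eq:balance}\\
\sum_{k>K}k^2(n_k+Y_k)\le\sum_{k>K}k^2p_k\quad\text{for all }K\ge0.\label{eq:tail}
\end{gather}
An admissible path is \emph{greedy} if $\int n_j\,dY_k=0$ whenever $1\le j<k$.

\begin{lemma}\label{lem:fluid}
The admissible paths form a compact set, and so do the greedy ones. For a degree rule or for $\DG^+$, every subsequential limit in law of the process is almost surely admissible. Along that subsequence, the size of the output divided by $n$ converges jointly to $n_0(\mu/2)+\sum_kY_k(\mu/2)$.

For a degree rule the limit has $D=0$. For DG and $\DG^+$ it is greedy. For $\DG^+$ it also satisfies $\int n_1\,dD=\int n_3\,dY_2=0$.
\end{lemma}

\begin{proof}
The type of each pairing is known before its partner is drawn. For $t$ bounded away from $\mu/2$, the partner lies on an unexplored node of degree $k$ with probability $\pi_k+o(1)$. So the integrated form of \eqref{eq:drift} holds for the process up to an error $o(1)$ and a martingale with $O(n)$ increments of size $O(1/n)$. The martingale tends to zero uniformly in probability.

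The integral $\int f\,dF$ is continuous under uniform convergence when $f$ is continuous and $F$ is monotone and bounded. Hence \eqref{eq:drift} passes to the limit. So do the vanishing integrals in the statement, which express the priorities of DG and $\DG^+$.

Each node counted in $n_k+Y_k$ has original degree at least $k$. Together with (A), this gives \eqref{eq:tail} and lets all the sums over $k$ pass to the limit. At any time, the unpaired half-edges that are not on unexplored nodes belong to one node and its neighbors, so there are $o(n)$ of them. This gives $\sum_k\pi_k=1$. A node selected at degree $k$ starts $k$ blocking pairings, less one for each of its loops. This gives $\sum_kkY_k=P$.

The same continuity, together with \eqref{eq:tail}, shows that the defining conditions are closed. This proves compactness.
\end{proof}

Multiply the integrated form of \eqref{eq:drift} by $k$ and sum, which is justified by \eqref{eq:tail}. We obtain $-2=-(\nu+1)P'-Q'-P'-3D'$. Since $P'+Q'=1$, this reads
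\begin{equation}\label{eq:Q}
Q'=\nu P'+3D'\qquad\text{a.e.}
\end{equation}

\subsection{Integration of the equations}

Fix an admissible path. For $t<\mu/2$ define
\[
u(t)=\sqrt{1-2t/\mu},\qquad x(t)=\int_0^t\frac{dP}{\mu u},\qquad a(t)=\int_0^t\frac{dQ}{\mu u},\qquad b(t)=1-x(t).
\]
Then $m=\mu u^2$ and $u'=-1/(\mu u)$, so $b-a=u$. The intervals $[a(t),b(t)]$ are nested and start from $[0,1]$. Write $s_t(y)=(y-a(t))/u(t)$.

\begin{lemma}\label{lem:int}
For $t<\mu/2$ and $y\in[a(t),b(t)]$,
\begin{equation}\label{eq:gen}
\sum_{k\ge0}n_k(t)s_t(y)^k=g(y)-\sum_{k\ge1}\int_0^ts_r(y)^k\,d\widetilde Y_k(r).
\end{equation}
In particular,
\begin{equation}\label{eq:coef}
n_k(t)\le \frac{u^kg^{(k)}(a)}{k!},\quad\text{with equality if $\widetilde Y_i(t)=0$ for all $i\ge k$.}
\end{equation}
If $D(t)=0$, then also
\begin{equation}\label{eq:leaves}
1-a=T(x)+F(b),\qquad \frac{n_1}{\mu u}=T\bigl(T(x)+F(b)\bigr)-x+F(a).
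\end{equation}
Here all functions of time are evaluated at $t$, and
\[
F(y)=\sum_{k\ge2}\int_0^tk\bigl(1-s_r(y)^{k-1}\bigr)\frac{dY_k(r)}{\mu u(r)}.
\]
\end{lemma}

\begin{proof}
First let $y<b(t)$. For $r\le t$, the number $s=s_r(y)$ is non-negative and bounded away from $1$, so $\sum_kn_k(r)s^k$ can be differentiated term by term in $r$. Put $\psi=\sum_{k\ge1}\pi_ks^{k-1}$. By \eqref{eq:drift},
\[
\sum_kn_k's^k=-\bigl(sP'-(1-s)Q'\bigr)\psi-\sum_ks^k\widetilde Y_k'.
\]
On the other hand, $s'=(sP'-(1-s)Q')/m$ and $\sum_kkn_ks^{k-1}=m\psi$. The terms containing $\psi$ cancel, and integration gives \eqref{eq:gen}. The case $y=b(t)$ follows by continuity.

Now substitute $y=a(t)+u(t)s$ with $s\in[0,1]$. Each $s_r(y)$ is affine in $s$ with non-negative coefficients. Comparing coefficients of $s^k$ gives \eqref{eq:coef}.

Finally, differentiate \eqref{eq:gen} in $y$ and use $\sum_kk\,dY_k=\mu u\,dx$. When $D(t)=0$ this gives
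\[
\frac1{\mu u}\sum_kkn_ks_t(y)^{k-1}=T(1-y)-x+F(y).
\]
At $y=b$ the left side equals $u=1-x-a$, which proves the first identity in \eqref{eq:leaves}. Taking $y=a$ proves the second.
\end{proof}

Let $Y=\sum_{k\ge2}\widetilde Y_k$, and let $t_*=\sup\{t:Y(t)=0\}$ be the time until which only leaves are selected. For $t\le t_*$ with $t<\mu/2$, Lemma~\ref{lem:int} reduces to
\begin{equation}\label{eq:pure}
u=T(x)-x,\quad a=1-T(x),\quad n_1=\mu u\bigl(T(T(x))-x\bigr),\quad n_k=\frac{u^kg^{(k)}(a)}{k!}\ \ (k\ge2).
\end{equation}
The function $T(x)-x$ decreases strictly from $1$ to $0$ on $[0,x_0]$. So the first identity determines $x(t)\in[0,x_0)$.

\section{Proof of the optimality criterion}\label{ap:main}

All paths in this appendix have $D=0$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Assume \eqref{eq:C} and fix a greedy path. We first show that $Y$ vanishes identically. Suppose instead that $t_*<\mu/2$. By \eqref{eq:tail}, $p$ then charges some degree at least two. Greediness and continuity force $n_1(t_*)=0$.

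We claim that $n_2(t_*)>0$. If $x(t_*)>0$, then $a(t_*)>0$, and the claim follows from \eqref{eq:pure}. If $x(t_*)=0$, then $T(T(0))=0$, so \eqref{eq:C} implies
\[
1\le(T\circ T)'(0)=g''(0)g''(1)/\mu^2.
\]
Since $g''(1)<\infty$, we get $g''(0)>0$, which proves the claim.

It follows that $n_2>0$ on some interval $[t_*,t_*+\eta]$, and there $Y_k=0$ for all $k\ge3$. For $t\in(t_*,t_*+\eta]$ put
\[
w(t)=\int_{t_*}^t\frac{2\,dY_2}{\mu u}>0.
\]
Let $\ell=g''(1)/\mu$, which is a Lipschitz constant for $T$, and fix $0<\varepsilon<1/(1+\ell)$. For $r\in[t_*,t]$, both $s_r(a(t))$ and $1-s_r(b(t))$ are at most $1-u(t)/u(r)$. If $\eta$ is small, this is at most $\varepsilon$, and also $x(t)<x_0$. Hence $F(a)\ge(1-\varepsilon)w$ and $0\le F(b)\le\varepsilon w$. By \eqref{eq:leaves} and \eqref{eq:C},
\[
\frac{n_1}{\mu u}\ge T(T(x))-x+(1-\varepsilon-\ell\varepsilon)w>0\qquad\text{on }(t_*,t_*+\eta].
\]
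Greediness makes $Y$ constant on this interval, and by continuity it is zero there. This contradicts the definition of $t_*$.

Selecting a node of current degree $k\ge1$ lowers the independence number of the unexplored graph by at most $k$. So $\sigma(G)-\sigma_{\DG}(G)$ is at most the sum of $k-1$ over all steps. Divided by $n$, this sum tends to zero in probability, because $Y=0$ on every limit path.

It remains to compute the limit. The point $y=1-x_0$ lies in all the intervals $[a(t),b(t)]$. Let $t\to\mu/2$ in \eqref{eq:gen}, and use $dY_1=\mu u\,dx$ and $u(1-s_r(y))=x_0-x$. We find
\[
n_0(\mu/2)+Y_1(\mu/2)=g(y)+\int(1-s_r(y))\,dY_1(r)=g(1-x_0)+\frac{\mu x_0^2}2 .
\]
This proves part (i). \qed

\subsection{Nodes of degree at least two are selected linearly often}

Number the steps by $i=1,2,\dots$. Let $H_i$ be the unexplored graph after step $i$, with $H_0=G$. Let $v_i$ be the node selected at step $i$, and $k_i$ its degree in $H_{i-1}$. Call step $i$ \emph{$(\varepsilon,K)$-good} if $2\le k_i\le K$ and there is $j\in\{1,\dots,K\}$ such that $H_{i-1}$ has at least $\varepsilon n$ nodes of each of the degrees $j$ and $j+1$.

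\begin{lemma}\label{lem:good}
Suppose that \eqref{eq:C} fails. There are $\varepsilon>0$ and $K$, depending only on $p$, such that w.h.p.\ DG makes at least $\varepsilon n$ steps that are $(\varepsilon,K)$-good. Under the hypotheses of Theorem~\ref{thm:main}(iii), the same holds for every degree rule.
\end{lemma}

\begin{proof}
If $p$ is supported on $\{0,1,2\}$, then $T(x)=1-qx$ with $q\in[0,1]$. In that case $T(T(x))-x=(1-q)(T(x)-x)$, and \eqref{eq:C} holds. So $p$ charges some degree at least three.

Fix an admissible path. Assume that it is greedy, unless the hypotheses of (iii) hold. We have $t_*<\mu/2$, since otherwise \eqref{eq:pure} would make $n_1$ negative at some time. We claim that, for some $j\ge1$ and $\eta>0$,
\begin{equation}\label{eq:two}
n_j>0\ \text{ and }\ n_{j+1}>0\qquad\text{on }(t_*,t_*+\eta).
\end{equation}

If $t_*>0$, then $x(t_*)>0$ and $a(t_*)>0$. By \eqref{eq:pure}, both $n_2(t_*)$ and $n_3(t_*)$ are positive, and we take $j=2$. If $t_*=0$ and $p_jp_{j+1}>0$ for some $j\ge1$, continuity suffices. Two cases with $t_*=0$ remain.

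Suppose that $p$ charges a single positive degree $d$, so that $d\ge3$. As $t\downarrow0$ we have $\pi_d\to1$, $\pi_{d-1}\to0$ and $\nu\to d-1$. By \eqref{eq:Q}, $P'=1/(1+\nu)$ and $Q'=\nu/(1+\nu)$. Since $Y_{d-1}'\le P'$, equation \eqref{eq:drift} gives
\[
n_{d-1}'\ge\pi_dQ'-\pi_{d-1}-P'\longrightarrow\frac{d-2}d>0.
\]
So \eqref{eq:two} holds with $j=d-1$.

Suppose finally that $p$ charges two positive degrees $d_0<d$, but no two consecutive positive degrees. Then $d_0\le d-2$ and $p_{d-1}=0$, and the path is greedy by assumption. Near time zero we have $n_{d_0}>0$, so $Y_{d-1}=0$ and
\[
n_{d-1}'=\pi_d\,\frac{\nu}{1+\nu}-\pi_{d-1}.
\]
As $t\downarrow0$, the first term stays bounded away from zero and the second tends to zero. Again \eqref{eq:two} holds with $j=d-1$.

By \eqref{eq:two} and the definition of $t_*$, each path under consideration satisfies
\[
\int\min(n_j,n_{j+1})\,dY_k>0\qquad\text{for some }j\ge1,\ k\ge2.
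\]
These integrals are continuous functions of the path, and the set of paths is compact. Hence there are $\varepsilon>0$ and $K$ such that, on every such path, one of the integrals with $j,k\le K$ exceeds $3\varepsilon$. By Lemma~\ref{lem:fluid}, the same is true of the process w.h.p. Steps that are not $(\varepsilon,K)$-good contribute at most $\varepsilon+o(1)$ to that integral, and each good step contributes at most $1/n$. The lemma follows.
\end{proof}

\subsection{Good steps produce swaps}

Let $N_i$ be the vector that counts the nodes of $H_i$ by degree, including those set aside. Call a degree rule \emph{anonymous} if it draws $k_i$ from a law depending only on $(N_0,k_1,\dots,k_{i-1},N_{i-1})$, and then selects a uniform node of degree $k_i$. DG is anonymous.

We use the standard concentration bound for uniform pairings; see \cite[Eq.~(10)]{Sa}. It concerns a configuration model with $O(n)$ half-edges and a graph parameter that changes by at most one when an edge is added. Such a parameter deviates from its mean by $\xi n$ with probability at most $2e^{-\Omega(\xi^2n)}$.

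\begin{lemma}\label{lem:swap}
Suppose that an anonymous rule makes at least $\varepsilon n$ steps that are $(\varepsilon,K)$-good, w.h.p. Then there are $c>0$ and $M$, depending only on $\varepsilon$, $K$ and $\mu$, such that w.h.p.\ the swap pass with cap $M$ enlarges its output $I$ by at least $cn$ nodes.
\end{lemma}

\begin{proof}
The constants $c_1,c_2,c_3>0$ below depend only on $\varepsilon$, $K$ and $\mu$.

\emph{Clean steps.} For a good step $i$, let $j$ be the least index allowed by the definition. Call the step \emph{clean} if the following two conditions hold in $H_{i-1}$:
\begin{itemize}
\item $v_i$ has $k_i$ distinct neighbors, all of degree $j+1$;
\item the remaining $k_ij$ half-edges of these neighbors lead to $k_ij$ distinct further nodes, all of degree $j+1$.
\end{itemize}
This asks that each of at most $K(K+1)$ pairings hit a new node of degree $j+1$. Each does so with conditional probability at least $\varepsilon/(2\mu)$ for large $n$. By Azuma's inequality, w.h.p.\ at least $c_1n$ steps are clean.

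For a clean step, let $S_i$ be the set of the $k_ij$ further nodes, and let $W_i$ be the set of all nodes of degree $j$ in $H_i$. Then
\[
S_i\subseteq W_i,\qquad |S_i|\le K^2,\qquad |W_i|\ge\varepsilon n.
\]
Call the step \emph{wasteful} if it is clean and $S_i\cap I=\emptyset$.

\emph{Many clean steps are wasteful.} For a clean step put
\[
q_i=\binom{|W_i\setminus I|}{|S_i|}\Big/\binom{|W_i|}{|S_i|},\qquad X_i=\mathbf 1_{\{S_i\cap I=\emptyset\}}-q_i .
\]
Put $X_i=0$ for all other $i\le n$. Condition on the history up to the end of a clean step $i$. The graph $H_i$ is a configuration model and the rule is anonymous. So the law of $(H_i,v_{i+1},v_{i+2},\dots)$ is invariant under permutations of $W_i$.

Such a relabelling permutes $I\cap W_i$. It changes neither $q_i$ nor any $X_{i'}$ with $i'>i$, since these do not depend on node labels. The set $S_i$ is fixed by the conditioning, and the average of $\mathbf 1_{\{S_i\cap I=\emptyset\}}$ over all relabellings is $q_i$. Therefore $\E[X_iX_{i'}]=0$ for $i<i'$, and
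\begin{equation}\label{eq:orth}
\E\Bigl[\Bigl(\sum_iX_i\Bigr)^2\Bigr]\le n.
\end{equation}

Under the same conditioning, the number of non-loop edges of $H_i$ inside $W_i$ has mean at least $\binom{|W_i|}2/(2\mu n)$. By concentration and a union bound, w.h.p.\ it is at least $\varepsilon^2n/(6\mu)$ for all clean steps simultaneously. Each of these edges has an endpoint outside $I$, and the nodes of $W_i$ have degree at most $K$ in $H_i$. Thus $|W_i\setminus I|\ge\varepsilon^2n/(6\mu K)$, which gives $q_i\ge c_2$. Together with \eqref{eq:orth}, this shows that w.h.p.\ at least $c_3n$ steps are wasteful.

\emph{Carrying out the swaps.} For each wasteful step choose two of the nodes that it blocks. They are non-adjacent. They have no neighbor selected before step $i$, because they were still unexplored at that time. They have no neighbor selected later, because $S_i\cap I=\emptyset$. So their only neighbor in $I$ is $v_i$.

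Different steps give disjoint pairs, and at most $2\mu n/M$ nodes of $G$ have degree above $M$. For $M\ge4\mu/c_3$, at least $c_3n/2$ of the pairs therefore consist of nodes of degree at most $M$.

When the pass visits the node $v_i$ of such a pair, it makes a swap, unless a node inserted earlier is adjacent to the pair. Each swap inserts two nodes of degree at most $M$, so it spoils at most $2M$ pairs. Hence the pass makes at least $c_3n/(4M+2)$ swaps, and each gains one node.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

Part (ii) follows from Lemmas~\ref{lem:good} and~\ref{lem:swap}.

For part (iii), let $\mathcal A$ be any degree rule. Given the whole history and the node $v_i$, the law of $N_i$ depends only on $(N_{i-1},k_i)$. Define an anonymous rule $\mathcal A'$ by drawing $k_i$ from its conditional law under $\mathcal A$ given $(N_0,k_1,\dots,N_{i-1})$. By induction, the sequence $(N_0,k_1,N_1,\dots)$ has the same law under both rules. This sequence determines the size of the output, so $\sigma_{\mathcal A}(G)$ and $\sigma_{\mathcal A'}(G)$ have the same law.

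By Lemmas~\ref{lem:good} and~\ref{lem:swap}, $\sigma_{\mathcal A'}(G)\le\sigma(G)-cn$ w.h.p., with $c$ depending only on $p$. By concentration, $|\sigma(G)-\E\sigma(G)|\le cn/4$ w.h.p. Thus $\sigma_{\mathcal A'}(G)\le\E\sigma(G)-3cn/4$ w.h.p., and the same bound holds for $\sigma_{\mathcal A}(G)$. It follows that $\sigma(G)-\sigma_{\mathcal A}(G)\ge cn/2$ w.h.p. \qed

\section{Limit equations just above the threshold}\label{ap:window}

We prove Theorem~\ref{thm:window}. Here $\mu=\lambda$ and $g(y)=e^{-\lambda(1-y)}$. By \eqref{eq:param}, $z_0^2\sim24\ln(\lambda/e)$ as $\lambda\downarrow e$, so
\begin{equation}\label{eq:z0}
z_0^4/\lambda\sim576\,\delta(\lambda).
\end{equation}
We take $z_0$ small. All implied constants below are absolute. Fix a limit path of DG or $\DG^+$, as given by Lemma~\ref{lem:fluid}.

\paragraph{The first phase.} On such a path $Y$ can increase only when $n_1=0$. By \eqref{eq:pure}, $n_1$ is positive until $x$ reaches $x_-$. So \eqref{eq:pure} holds up to the time $t_0$ at which $x=x_-$. At that time $n_1=0$, $[a,b]=[1-x_+,1-x_-]$ and $\lambda u=z_0$.

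Consider the output collected so far plus half of the remaining nodes,
\[
\Lambda=n_0+\sum_{k\ge1}Y_k+\frac12\sum_{k\ge1}n_k .
\]
The limiting density of the output is $\Lambda(\lambda/2)$. Averaging \eqref{eq:gen} over the two points $y=a(t_0)$ and $y=b(t_0)$ gives
\[
\Lambda(t_0)=\frac{x_-+x_+}2+\lambda\int_0^{x_-}\Bigl(\frac{x_-+x_+}2-x\Bigr)dx=L.
\]
Summing \eqref{eq:drift} gives $\sum_{k\ge0}n_k'=-P'-\sum_k\widetilde Y_k'$. Hence
\begin{equation}\label{eq:Lambda}
2\Lambda'=n_0'-\sum_{k\ge2}(k-1)Y_k'-D',\qquad\text{where }n_0'=\pi_1Q'\ge0.
\end{equation}

\paragraph{Degrees in the core.} For $t\in[t_0,\lambda/2)$ put $z=\lambda u\in(0,z_0]$ and $\kappa=\lambda e^{-\lambda(1-a)}$. Then $m=z^2/\lambda$ and $dt=-z\,dz/\lambda$. Since $a$ stays in $[1-x_+,1-x_-]$, we have $\kappa\in[\lambda x_-,\lambda x_+]$, so $\kappa=1+O(z_0)$. By \eqref{eq:coef},
\begin{equation}\label{eq:pi}
\pi_k\le\frac{\kappa z^{k-2}}{(k-1)!}.
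\end{equation}
Thus $\pi_1+\pi_2\ge1-O(z)>0$, and greediness gives $Y_k=0$ for all $k\ge3$. It follows that \eqref{eq:pi} is an equality for $k\ge4$. For DG it is also an equality for $k=3$. Set
\[
R=\sum_{k\ge3}\pi_k,\qquad S=\sum_{k\ge4}(k-3)\pi_k,\qquad\theta=R^2-(1-R)S .
\]
We have $S=\kappa z^2/6+O(z^3)$ and $R\le\kappa z/2+O(z^2)$, with equality for DG. Therefore
\begin{equation}\label{eq:theta}
\theta=\frac{z^2}{12}\bigl(1+O(z_0)\bigr)\ \text{ for DG},\qquad
\theta\le\frac{z^2}{12}\bigl(1+O(z_0)\bigr)\ \text{ for }\DG^+.
\end{equation}

Since $\pi_2=1-\pi_1-R$ and $\nu=\pi_2+2R+S$,
\[
\pi_2\nu\le(1-R)(1+R+S)=1-\theta,
\]
with equality when $n_1=0$. Almost everywhere on the set $\{n_1=0\}$ we have $n_1'=0$, which by \eqref{eq:drift} means $Y_1'=\pi_2Q'$. Combining this with \eqref{eq:Q} and $P'=Y_1'+2Y_2'$ gives
\begin{equation}\label{eq:rate}
2Y_2'+3\pi_2D'=\theta P'\qquad\text{a.e. on }\{n_1=0\}.
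\end{equation}

\paragraph{The output of DG.} On $\{n_1>0\}$ we have $Y_1'=P'$ a.e., so
\[
n_1'\le(\pi_2\nu-1)P'\le-\theta P'\le0.
\]
As $n_1(t_0)=0$, it follows that $n_1=0$ on $[t_0,\lambda/2)$, and so $n_0'=0$ there. Also $P'=1/(1+\nu)=1/2+O(z)$. Equations \eqref{eq:theta} and \eqref{eq:rate} give $Y_2'=(1+O(z_0))z^2/48$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:DG}
\Lambda(\lambda/2)=L-\frac{1+O(z_0)}2\int_0^{z_0}\frac{z^2}{48}\,\frac{z\,dz}\lambda=L-\bigl(1+O(z_0)\bigr)\frac{z_0^4}{384\lambda}.
\end{equation}

\paragraph{The output of $\DG^+$.} Here $Y_2'=0$ a.e.\ outside the set $\{n_1=n_3=0\}$. On that set $R=O(z^2)$, so $\theta<0$, and \eqref{eq:rate} again forces $Y_2'=0$. Hence $Y_2=0$.

Next, $D'=0$ a.e.\ on $\{n_1>0\}$. On $\{n_1=0\}$ we have $\pi_2=1-O(z)$ and $\nu\ge1$, so $P'\le1/2$ by \eqref{eq:Q}. Equations \eqref{eq:theta} and \eqref{eq:rate} give $D'\le(1+O(z_0))z^2/72$. By \eqref{eq:Lambda},
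\begin{equation}\label{eq:DGplus}
\Lambda(\lambda/2)\ge L-\frac{1+O(z_0)}2\int_0^{z_0}\frac{z^2}{72}\,\frac{z\,dz}\lambda=L-\bigl(1+O(z_0)\bigr)\frac{z_0^4}{576\lambda}.
\end{equation}

The estimates \eqref{eq:DG} and \eqref{eq:DGplus} are uniform over limit paths. With \eqref{eq:z0} and Lemma~\ref{lem:fluid}, they prove the first two assertions of Theorem~\ref{thm:window}. The bounds on the gap follow from $\sigma(G)\ge\sigma_{\DG^+}(G)$ and \eqref{eq:match}. \qed

\end{document}
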